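# A SHORT PROOF OF STRONG CONVERGENCE OF POLYAK'S GRADIENT METHOD FOR THE SPLIT CONVEX FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibali, Ha, Thuong, Trang and Vinh proved that a regularized gradient method with Polyak step sizes converges strongly to the minimum-norm solution of a consistent split convex feasibility problem in real Hilbert spaces. The regularization parameters must vanish and have divergent sum, and the relaxation parameters must stay uniformly inside their admissible range. We give a short proof under the same hypotheses. It needs no preliminary bound on the iterates, no subsequence of them, and no lemma on non-monotone real sequences.

**Keywords.** Split feasibility problem; Polyak step size; Minimum-norm solution; Halpern iteration; Strong convergence.

**2020 Mathematics Subject Classification.** 47J25, 90C25.

## 1. INTRODUCTION

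Let $H_1$ and $H_2$ be real Hilbert spaces, let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex sets, and let $A:H_1\to H_2$ be bounded and linear. The *Split Convex Feasibility Problem* (SCFP) of Censor and Elfving [5] asks for a point of

$$\Omega:=\{x\in C\mid Ax\in Q\}. \tag{1.1}$$

Byrne's CQ algorithm [4] solves a consistent SCFP by projected gradient steps, but in infinite dimensions it guarantees only weak convergence. Xu [18] added a Tikhonov term and obtained strong convergence to the solution of least norm. Qu and Liu [14] applied such a regularization to the unconstrained minimization of

$$f(x):=\tfrac12\|x-P_Cx\|^2+\tfrac12\|Ax-P_QAx\|^2, \tag{1.2}$$

where $P_C$ and $P_Q$ are the metric projections. The gradient of this function is

$$\nabla f(x)=x-P_Cx+A^*(Ax-P_QAx). \tag{1.3}$$

The step sizes of all these methods depend on $\|A\|$. Building on the self-adaptive rules of Polyak [13] and López et al. [11], Gibali et al. [6] avoided this dependence with the iteration

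$$x^{k+1}=(1-\beta_k)x^k-\rho_k\frac{f(x^k)}{\|\nabla f(x^k)\|^2}\nabla f(x^k). \tag{1.4}$$

Their main result [6, Theorem 3.1] says that $\{x^k\}$ converges strongly to $z:=P_\Omega0$, provided that $\Omega\ne\emptyset$ and the parameters satisfy Condition 3.2 below.

The difficulty is that $\|x^k-z\|$ need not decrease. Both proofs in [6] first bound the iterates and then study weak cluster points of selected subsequences. One concludes with a lemma of Maingé [12], the other with a lemma of He and Yang [8].

Since (1.4) is an iteration of Halpern type [7], other arguments are available as well. The closest to ours is the short proof of Khatibzadeh and Mohebbi [9, Theorem 2.3] for strongly quasi-nonexpansive sequences. It keeps the negative term in the convexity identity (2.1), as we do. It also uses boundedness, a lemma of Saejung and Yotkaew [15], two nested subsequences and demiclosedness. Another known device, which we associate with Wang [16] and Wang and Xu [17], moves the decrease term into the perturbation term of a single recursion. One then examines a subsequence along which the perturbation approaches its upper limit. In $\mathbb R^n$, Barros et al. [2] recently treated Halpern iterations under a decrease inequality like our Lemma 3.1, again through a lemma with a subsequence hypothesis. This leads to the following question.

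*Can the strong convergence of (1.4) be read off from one recursion, without studying subsequences of the iterates?*

We show that it can. We measure the error after the gradient step and before the multiplication by $1-\beta_k$. The perturbation in the resulting recursion is then

$$\beta_k\big(\|z\|^2-\|x\|^2\big)-cf(x),$$

with a constant $c>0$ and with both terms evaluated at the same point $x=x^{k+1}$. Given $\varepsilon>0$, for all large $k$ this expression is at most $\beta_k\varepsilon$ on the *whole space*. Hence we need no information about where the iterates lie.

Section 2 lists the three textbook facts that we use. Section 3 states the algorithm and proves the theorem, and Section 4 works out an example.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space. Expanding the squares gives

$$\|(1-t)u+tv\|^2=(1-t)\|u\|^2+t\|v\|^2-t(1-t)\|u-v\|^2 \tag{2.1}$$

for $u,v\in H$ and $t\in[0,1]$. If $D\subseteq H$ is nonempty, closed and convex, the usual projection inequality $\langle x-P_Dx,\,p-P_Dx\rangle\le0$ can be rewritten as

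$$\langle x-P_Dx,\,x-p\rangle\ge\|x-P_Dx\|^2\qquad(x\in H,\ p\in D). \tag{2.2}$$

The third fact is the basic existence theorem of convex minimization; see, e.g., [3, Chapter 11].

**Lemma 2.1.** *A continuous convex function $H\to\mathbb R$ attains its minimum on every closed ball.*

Indeed, the ball is weakly compact and the function is weakly lower semicontinuous.

The distance to a nonempty closed convex set is nonnegative, continuous and convex, and hence so is its square. Therefore the function $f$ in (1.2) is nonnegative, continuous and convex. Its zero set is the closed convex set $\Omega$.

## 3. THE ALGORITHM AND ITS ANALYSIS

The hypotheses are those of [6].

**Condition 3.1.** $\Omega\neq\emptyset$.

**Condition 3.2.** The sequences $\{\beta_k\}\subset(0,1)$ and $\{\rho_k\}\subset(0,\infty)$ satisfy

$$\beta_k\to0,\qquad\sum_{k=0}^\infty\beta_k=\infty,\qquad\sigma:=\inf_k\rho_k\Big(4-\frac{\rho_k}{1-\beta_k}\Big)>0.$$

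**Algorithm 3.1.** (Gibali et al. [6])

**Initialization:** Take any $x^0\in H_1$.

**Iterative Step:** Let $\lambda_k:=\rho_kf(x^k)/\|\nabla f(x^k)\|^2$ if $\nabla f(x^k)\ne0$, and $\lambda_k:=0$ otherwise. Put

$$y^k:=x^k-\frac{\lambda_k}{1-\beta_k}\nabla f(x^k),\qquad x^{k+1}:=(1-\beta_k)y^k. \tag{3.1}$$

This is (1.4) written in two stages. The version in [6] stops when $\nabla f(x^k)=0$, whereas we let it continue. Every infinite sequence produced by that version is therefore covered here. Terminating runs are discussed in Remark 3.1(3).

From now on, $z:=P_\Omega0$ is the minimum-norm element of $\Omega$, and

$$c:=\frac{\sigma}{2(1+\|A\|^2)}>0.$$

We first prove the standard estimate for a Polyak step (cf. [6, 11, 13]).

**Lemma 3.1.** *Under Conditions 3.1 and 3.2, for every $k\ge0$,*

$$\|y^k-z\|^2\le\|x^k-z\|^2-cf(x^k).$$

*Proof.* Write $u:=x^k-P_Cx^k$, $v:=Ax^k-P_QAx^k$ and $g:=\nabla f(x^k)=u+A^*v$. Since $z\in C$ and $Az\in Q$, inequality (2.2) gives

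$$\langle g,x^k-z\rangle=\langle u,x^k-z\rangle+\langle v,Ax^k-Az\rangle\ge\|u\|^2+\|v\|^2=2f(x^k). \tag{3.2}$$

If $g=0$, then $f(x^k)=0$ and $y^k=x^k$, so the claim holds. Otherwise, expanding the square and using (3.2) yields

$$\|y^k-z\|^2\le\|x^k-z\|^2-\frac{\rho_k}{1-\beta_k}\Big(4-\frac{\rho_k}{1-\beta_k}\Big)\frac{f(x^k)^2}{\|g\|^2}\le\|x^k-z\|^2-\sigma\frac{f(x^k)^2}{\|g\|^2}.$$

The claim follows because $\|g\|^2\le(\|u\|+\|A\|\|v\|)^2\le2(1+\|A\|^2)f(x^k)$ by the Cauchy–Schwarz inequality. □

**Theorem 3.1.** *Under Conditions 3.1 and 3.2, for every starting point $x^0\in H_1$, the sequence $\{x^k\}$ of Algorithm 3.1 converges strongly to the minimum-norm element $z$ of $\Omega$.*

*Proof.* Put $s_k:=\|y^k-z\|^2$. Since $x^{k+1}-z=(1-\beta_k)(y^k-z)+\beta_k(-z)$, identity (2.1) gives

$$\|x^{k+1}-z\|^2=(1-\beta_k)s_k+\beta_k\big(\|z\|^2-(1-\beta_k)\|y^k\|^2\big).$$

Here $(1-\beta_k)\|y^k\|^2\ge(1-\beta_k)^2\|y^k\|^2=\|x^{k+1}\|^2$. Applying Lemma 3.1 at the index $k+1$, we obtain

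$$s_{k+1}\le(1-\beta_k)s_k+\beta_k\big(\|z\|^2-\|x^{k+1}\|^2\big)-cf(x^{k+1}). \tag{3.3}$$

Fix $\varepsilon>0$. The set $B:=\{x\in H_1\mid\|x\|^2\le\|z\|^2-\varepsilon\}$ is a closed ball or is empty. It contains no zero of $f$, because $z$ has least norm in $\Omega$. By Lemma 2.1, there is $m>0$ such that $f\ge m$ on $B$. Choose $N$ with $\beta_k\|z\|^2\le cm$ for all $k\ge N$. Then

$$\beta_k\big(\|z\|^2-\|x\|^2\big)-cf(x)\le\beta_k\varepsilon\qquad\text{for all }x\in H_1,\ k\ge N. \tag{3.4}$$

Indeed, on $B$ the left side is at most $\beta_k\|z\|^2-cm\le0$, while outside $B$ we have $\|z\|^2-\|x\|^2<\varepsilon$ and $f(x)\ge0$.

By (3.3) and (3.4), $s_{k+1}-\varepsilon\le(1-\beta_k)(s_k-\varepsilon)$ for $k\ge N$. Hence

$$s_{k+1}\le\varepsilon+(s_N-\varepsilon)\prod_{j=N}^{k}(1-\beta_j)\qquad(k\ge N).$$

The product tends to $0$ because $\sum_j\beta_j=\infty$, so $\limsup_k s_k\le\varepsilon$. As $\varepsilon$ was arbitrary, $y^k\to z$ in norm, and therefore $x^{k+1}=(1-\beta_k)y^k\to z$ in norm. □

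**Remark 3.1.** (1) Compared with [6], the proof keeps the estimate for one gradient step. It removes the boundedness lemma, the second recursion [6, Lemma 3.4], the analysis of weak cluster points, and all three lemmas on real sequences [6, Lemmas 2.2–2.4]. Weak compactness enters only through Lemma 2.1, applied to a function and a ball that do not depend on the iterates.

(2) The separate ingredients have precedents. The use of (2.1) with its negative term occurs in [9]. Inequality (3.4) expresses the classical convergence of optimal values in the exterior penalty method, here $\inf_x\{\|x\|^2+Mf(x)\}\to\|z\|^2$ as $M\to\infty$. Comparing $\|x\|$ with $\|z\|$ is also familiar in Tikhonov-regularized inertial methods; see Attouch and László [1]. In particular, Li, He and Xiao [10, proof of Theorem 3.3] show that $\|z\|^2-\|x(t)\|^2$ is eventually at most $\varepsilon$ along a minimizing trajectory. The simplification here comes from writing the recursion for $y^k$, so that the pointwise bound (3.4) applies to it directly.

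(3) If $\nabla f(x^k)=0$, then (3.2) gives $x^k\in\Omega$. Thus the stopping rule of [6] returns a solution of the SCFP. This solution need not have least norm, as the next section shows. The minimum-norm conclusion of [6, Theorem 3.1] must therefore be read as a statement about non-terminating runs. With the convention $\lambda_k=0$, it holds for every run.

## 4. AN ILLUSTRATION

Take $H_1=H_2=\mathbb R$, $A=I$ and $C=Q=[1,\infty)$. Then $z=1$ and $f(x)=\max\{1-x,0\}^2$. The parameters $\rho_k=2$ and $\beta_k=1/(k+3)$ satisfy Condition 3.2 with $\sigma=2$, and (3.1) becomes

$$x^{k+1}=\begin{cases}1-\beta_kx^k,&x^k<1,\\[2pt](1-\beta_k)x^k,&x^k\ge1.\end{cases}$$

Start from $x^0=2$. The stopping rule would return the solution $2\ne z$ at once. Continuing instead gives $x^1=4/3$, $x^2=1$ and $x^3=4/5$, so the distance to $z$ is not monotone. For $k\ge3$ the iterates stay in $(0,1)$, and $|x^{k+1}-z|=\beta_kx^k\to0$, in agreement with Theorem 3.1.
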